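\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\Oin}{\Omega^{\mathrm{in}}}
\newcommand{\Oout}{\Omega^{\mathrm{out}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the query depth of tolerant unitary channel certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A practical test of a quantum gate has to accept errors that are small but nonzero.
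We ask how many rounds of queries are needed to decide whether a $d$-dimensional unitary channel is within diamond distance $\eps/\kappa$ of a target or at least $\eps$ away from it, where $\kappa$ is a constant.
With unrestricted sequential access this is known to cost $\Theta(\sqrt d/\eps)$ queries, the same as exact certification.
We prove that every algorithm with $o(\log d)$ rounds of parallel queries needs $d^{2-o(1)}/\eps$ queries, essentially the cost of full tomography.
The bound holds for arbitrarily large $\kappa$, with unlimited entanglement and quantum memory, and with inverse and controlled queries.
The depth threshold is tight: $O(\log d)$ rounds and $\widetilde O(d/\eps)$ controlled queries suffice.
The lower bound comes from a general theorem, which states that the output of an $r$-round algorithm is almost uncorrelated with a product of $O(r)$ Haar-random unitaries, even when the algorithm has nearly enough queries to learn every factor.
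\end{abstract}

\maketitle

\section{Introduction}

No physical gate equals its specification.
What an experiment can hope to establish is that the worst-case error of the gate, measured by the diamond distance, lies below a prescribed level.
Process tomography achieves this with $\Theta(d^2/\eps)$ queries to a $d$-dimensional unitary~\cite{HKOT}.
The purpose of certification is to reach the same verdict more cheaply.

Jeon and Oh~\cite{JO} determined the cost of \emph{exact} certification, in which only a perfect gate has to be accepted.
It is $\Theta(d/\eps^2)$ without quantum memory, and $\Theta(\sqrt d/\eps)$ with quantum memory and inverse queries.
Their analysis contrasts two kinds of coherent error.
An error concentrated on one unknown state is hard to notice, whereas a typical error, spread over the whole spectrum, is noticed after $O(1/\eps^2)$ queries.
An acceptable device may well have a small error of the second kind.
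One therefore needs to detect a large concentrated error against a small diffuse background.
This is \emph{tolerant} certification.

Bao and Wang~\cite{BW} showed that tolerance costs no extra queries, using coherent sequences whose length is exponential in the number of qubits.
Exact certification needs no such sequences, since its $O(d/\eps^2)$ queries can all be made at once.
We ask whether a tolerant test can also be shallow.

We show that it cannot.
For an $n$-qubit gate, any tolerant test with $o(n)$ rounds of queries costs as much as tomography, up to a factor $d^{o(1)}$.
Entanglement, quantum memory and inverse queries do not change this.
With $O(n)$ rounds, the cost falls from quadratic to nearly linear in $d$.

Section~\ref{sec:setup} defines the task, and Sec.~\ref{sec:background} compares our results with earlier work.
Section~\ref{sec:lower} presents the lower bound and Sec.~\ref{sec:upper} the algorithm.
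Section~\ref{sec:discussion} lists open questions.
The appendices contain the complete proofs.

\section{Problem setup}
\label{sec:setup}

Let $\mathcal E_U(\rho)=U\rho U^\dagger$ for an unknown $U\in\mathrm U(d)$.
A known target can be undone after each query, so we take it to be the identity and write $D(U)=\|\mathcal E_U-\mathcal E_I\|_\diamond\in[0,2]$.
If the shortest arc containing the spectrum of $U$ has length $s$, then~\cite{HKOT}
\begin{equation}\label{eq:diamond}
D(U)=2\sin\big(\min\{s,\pi\}/2\big),\qquad D(U)\le2\|U-e^{i\varphi}I\|\quad\text{for every }\varphi.
\end{equation}
Fix a constant $\kappa\ge2$.
A tolerant test must decide between
\begin{equation}\label{eq:task}
H_0:\ D(U)\le\eps/\kappa\qquad\text{and}\qquad H_1:\ D(U)\ge\eps,
\end{equation}
and be correct with probability at least $2/3$ in either case.

A query applies $\ket0\bra0\otimes I+\ket1\bra1\otimes U+\ket2\bra2\otimes U^\dagger$.
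A \emph{round} consists of any number of queries to disjoint registers.
An algorithm of \emph{depth} $r$ makes $r$ rounds, with arbitrary quantum operations on an unlimited workspace before, between and after them.
We write $N$ for its total number of queries.
A lower bound in this model also applies to algorithms that have only the channel $\mathcal E_U$, or that measure between rounds.

\section{Background and contributions}
\label{sec:background}

The query complexity of exact certification is known for unitary channels~\cite{JO} and for general channels with a unitary target~\cite{FFGO,CWZ}.
The tolerant problem has been solved under a depolarizing promise~\cite{GJD}.
For unitary channels it can be solved by sequential estimation of the distance~\cite{HKOT,BW}, or in a single round by parallel tomography~\cite{HLY,SZ}.
To our knowledge, the only lower bounds available at limited depth were those inherited from exact certification and parallel search~\cite{JO,Zalka}, and these are at most linear in $d$.

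Our first contribution is to locate the depth at which tomography stops being essentially optimal.
For constant $\kappa\ge16$ and $\eps\le1/\kappa$, the picture is now as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Depth & Queries & Source\\
\hline
$1$ & $O(d^2/\eps)$ & Ref.~\cite{HLY}\\
$o(\log d)$ & at least $d^{2-o(1)}/\eps$ & Theorem~\ref{thm:lower}\\
$O(\log d)$ & $\widetilde O(d/\eps)$ & Theorem~\ref{thm:upper}\\
unrestricted & $\Theta(\sqrt d/\eps)$ & Refs.~\cite{JO,BW}\\
\hline
\end{tabular}
\end{center}
For quantum states, spectrum estimation is almost as hard as tomography without any restriction on the algorithm~\cite{FOW,Wang}.
For unitaries, the corresponding statement holds below logarithmic depth and fails above it.

Our second contribution is a method for proving depth lower bounds when the number of queries far exceeds the dimension.
Existing bounds for parallel quantum queries~\cite{Zalka,JMW,CFHL,GSTW} concern classical oracles, which are completely learned once every index has been queried.
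We keep the oracle in superposition, following Zhandry~\cite{Zhandry} and Ma and Huang~\cite{MH}, and use its exact description in terms of irreducible representations (see also Ref.~\cite{GY}).
Following a chain of recorded queries round by round is the strategy of Chung, Fehr, Huang and Liao~\cite{CFHL}.
The idea that an overlap can grow by only a constant factor per round comes from classical lower bounds for eigenvector and low-rank recovery~\cite{SER,KW}.
The new ingredients are an operator inequality that expresses this idea for almost quadratically many quantum queries, and a recursion that turns it into hardness of a decision problem.

\section{Query complexity below logarithmic depth}
\label{sec:lower}

Our main result is the following.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ and $\kappa\ge2$ there are $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $0<\eps\le1/\kappa$.
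Every algorithm of depth $r\le c\log d$ for the task~\eqref{eq:task} makes $N\ge d^{2-\gamma}/\eps$ queries.
\end{theorem}

The hard instances are built on a $\Delta$-regular bipartite graph without short cycles, where $\Delta$ is a large constant.
Each vertex carries a copy of $\CC^m$, with $m$ only slightly smaller than $d$.
Each edge $e=(x,y)$ carries a unitary $U_e\in\mathrm U(m)$, and the reversed edge carries $U_e^\dagger$.
Split the edges into perfect matchings $\mathcal M_1,\dots,\mathcal M_\Delta$ and set
\begin{equation}\label{eq:instance}
R_j=\sum_{e=(x,y)\in\mathcal M_j}\big(\ket y\bra x\otimes U_e+\ket x\bra y\otimes U_e^\dagger\big),\qquad
U=e^{i\tau R_\Delta}\cdots e^{i\tau R_1},\qquad \tau=\frac{\sin^{-1}(\eps/2)}{\Delta}.
\end{equation}
In the \emph{diffuse ensemble}, the $U_e$ are independent and Haar distributed.
The $\Delta$ rotations then partly cancel, and $D(U)=O(\eps/\sqrt\Delta+\eps^2)$.
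In the \emph{planted ensemble}, each vertex receives an independent uniformly random unit vector $\psi_x$, and each $U_e$ is Haar distributed subject to $U_e\psi_x=\psi_y$.
The rotations now add up on the hidden state $\sum_x\ket x\otimes\psi_x$, and $D(U)\ge\eps$.

The two ensembles agree on every set of edges that contains no cycle.
To separate them, an algorithm must learn something about the product of the $U_e$ along a long path.
We show that this is impossible for the following class of computations.
An \emph{$(r,M)$-circuit} in $U_1,\dots,U_k\in\mathrm U(m)$ is a vector-valued function
\begin{equation}\label{eq:circuit}
\Psi=C_rO_r\cdots C_1O_1\psi_0,\qquad O_s=\prod_{e=1}^kO_{s,e}(U_e).
\end{equation}
Here $\|\psi_0\|\le1$ and the $C_s$ are fixed contractions.
Each $O_{s,e}(U_e)$ is a contraction that depends polynomially on the entries of $U_e$ and $\overline{U_e}$.
Different factors of the same round commute.
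For each $e$, the degrees of $O_{1,e},\dots,O_{r,e}$ sum to at most $M$.

\begin{theorem}\label{thm:path}
For every $\gamma\in(0,1)$ and $\nu\ge1$ there are $c_0>0$ and integers $C_0,m_0$ such that the following holds for $m\ge m_0$, $1\le r\le c_0\log m$ and $k\ge C_0r$.
If $U_1,\dots,U_k\in\mathrm U(m)$ are independent Haar unitaries, $\Psi$ is an $(r,m^{2-\gamma})$-circuit and $\|\Lambda\|\le1$, then
\begin{equation}
\big\|\E\big[\bra\Psi\Lambda\ket\Psi\;U_k\cdots U_1\big]\big\|\le m^{-\nu}.
\end{equation}
\end{theorem}

Both restrictions are needed.
With $k$ rounds an algorithm can apply the product, and with $O(km^2)$ parallel queries to each factor it can learn the product.

\begin{proof}[Proof sketch of Theorem~\ref{thm:path}]
Keep each $U_e$ in superposition in its own register.
Multiplication by $U_k\cdots U_1$ then amounts to sending one extra particle, the \emph{probe}, along the path.
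At each edge the probe either leaves a new record in the register or cancels a record left by the algorithm.
It suffices to show that it rarely cancels records at many edges.
For $M\gg m$, long chains of records arise by accident, so we cannot exclude them and must bound their amplitude.

We first prove that one round lets the algorithm follow the probe for only one more edge, up to a constant factor.
Applying this to many probes at once shows that the algorithm cannot align its records across $2r+2$ consecutive edges.
This saves a factor $m^{-\Omega(\gamma)}$ in amplitude.
A recursion shows that the factor is saved again each time the length of the path is doubled.
See Appendix~\ref{app:path}.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Since $\tau\le\eps$, a round of $N$ queries is essentially a polynomial of degree $O(\eps N)$ in each $U_e$.
We pass from the diffuse to the planted ensemble one edge at a time.
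Each step can be detected only if the algorithm is sensitive to the hidden vector at one end of that edge.
The neighborhood of this vertex is a tree.
The derivative of the acceptance probability with respect to the hidden vector is a sum, over the long paths of the tree, of correlations bounded by Theorem~\ref{thm:path}.
See Appendix~\ref{app:lower}.
\end{proof}

The same ensembles give a lower bound for Hamiltonians.
At depth $o(\log d)$, estimating the ground energy of a block-encoded $d$-dimensional Hamiltonian to within $1/3$ takes $d^{2-o(1)}$ queries (end of Appendix~\ref{app:lower}).

\section{Query complexity at logarithmic depth}
\label{sec:upper}

The depth in Theorem~\ref{thm:lower} cannot be raised by more than a constant factor.

\begin{theorem}\label{thm:upper}
For $\kappa\ge16$ and $0<\eps\le1$, the task~\eqref{eq:task} can be solved in depth $O(\log d)$ with $O(d\log^4(d)/\eps)$ controlled queries to $U$.
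The algorithm makes no inverse queries and keeps only classical information between rounds.
\end{theorem}

For constant $\eps$, similar bounds follow by running phase estimation on many random inputs in parallel.
To remove $\eps$ from the depth, we combine the noisy power method~\cite{HP} with squeezed-light interferometry~\cite{Caves}.
Parallel controlled queries act as a passive optical network on $d$ bosonic modes.
A displaced squeezed input then reveals a matrix--vector product in one round.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute an estimate $\varphi$ of the argument of $\bra1U\ket1$, and put $A=e^{-i\varphi}U-I$.
\item Draw a uniformly random unit vector $v\in\CC^d$.
\item Repeat $O(\log d)$ times: estimate $Av$ with squeezed light, replace $v$ by $4/\eps$ times the estimate, and output $H_1$ if $\|v\|>1$.
\item Output $H_0$.
\end{enumerate}
Under $H_0$ the iteration contracts.
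Under $H_1$ the component of $v$ along the worst eigenvector grows geometrically from about $d^{-1/2}$.
The analysis is in Appendix~\ref{app:upper}.

\section{Discussion}
\label{sec:discussion}

Exact and tolerant certification of a unitary have the same query complexity, but they need different depths.
Bounding the worst-case error of an imperfect $n$-qubit gate, even within a large constant factor, requires either $\Omega(n)$ rounds or essentially the resources of tomography.
This remains true if the test only has to accept typical members of one ensemble of small random errors, provided that it rejects every gate with a large error.

Several questions remain.
Our constant $c$ is exponentially small in $1/\gamma$, so we do not determine how the exponent of $d$ falls from $2$ to $1$ as $r/\log d$ grows.
We also do not know whether the diffuse ensemble can be replaced by the conditioned circular ensemble of Ref.~\cite{JO}, or whether Theorem~\ref{thm:upper} holds for all $\eps$ without controlled queries.

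\appendix

\section*{Appendices}

Appendix~\ref{app:lower} deduces Theorem~\ref{thm:lower} from Theorem~\ref{thm:path}.
Appendix~\ref{app:path} proves Theorem~\ref{thm:path} from two lemmas, whose proofs are in Appendix~\ref{app:lemmas}.
Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}.
The letter $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm.

\section{Lower bound below logarithmic depth}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an algorithm has depth $1\le r\le c\log d$ and makes $N\le d^{2-\gamma}/\eps$ queries.
Let $\Delta\ge3$ be a constant, chosen below in terms of $\kappa$.
Take $C_0$ from Theorem~\ref{thm:path} with parameters $\gamma/2$ and $\nu=6$, and put $k=C_0\Delta r$.

By Ref.~\cite{ES}, for every $g$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\Delta^g$ vertices.
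We take $g=2k+4$ and pass to the bipartite double cover, whose edges split into $\Delta$ perfect matchings.
If $c$ is small, it has $n\le d^{\gamma/10}$ vertices.
Put $m=\lfloor d/n\rfloor$, and let the $R_j$ in Eq.~\eqref{eq:instance} vanish on the remaining $d-nm$ dimensions.

\emph{The ensembles satisfy the promise.}
In the planted ensemble, $\sum_x\ket x\otimes\psi_x$ is an eigenvector of every $R_j$ with eigenvalue $1$.
Changing its sign on one side of the bipartition gives eigenvalue $-1$.
Thus $U$ has eigenvalues $e^{\pm i\tau\Delta}$, and $D(U)\ge\eps$ by Eq.~\eqref{eq:diamond}.

For the diffuse ensemble, let $H=\sum_jR_j$.
Realize $U_e$ as the unitary polar factor of a complex Gaussian matrix $G_e$ with entries of variance $1/m$.
Then $\E[G_e\mid U_e]=\chi U_e$, where $\chi=\E\operatorname{Tr}|G_e|/m$.
The normalized second and fourth moments of $|G_e|$ are $1$ and $2$, so H\"older's inequality gives $\chi\ge2^{-1/2}$.
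By Jensen's inequality, $\E\|H\|\le\sqrt2\,\E\|H_G\|$, where $H_G$ has $G_e$ in place of $U_e$.

We use the following bound~\cite{BvH}.
Suppose that a real matrix of order at most $d$ has independent centered Gaussian entries, with variances at most $\sigma_*^2$ and with row and column sums of variances at most $\sigma^2$.
Then its expected norm is at most $C(\sigma+\sigma_*\sqrt{\log d})$.
Applying this to the real and imaginary parts of the off-diagonal block of $H_G$ gives $\E\|H\|\le C\sqrt\Delta$.
Since $\tau\Delta\le0.51\eps$, with probability at least $0.99$ we have
\begin{equation}
D(U)\le2\|U-I\|\le2\tau\|H\|+2(\tau\Delta)^2\le C\eps/\sqrt\Delta+0.53\,\eps^2\le\eps/\kappa,
\end{equation}
once $\Delta$ is a large multiple of $\kappa^2$.
A correct algorithm therefore has mean acceptance probabilities on the two ensembles that differ by more than $0.3$.
We show that they differ by $o(1)$.

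\emph{The algorithm is close to a circuit.}
Defer all measurements and pad each round to $N$ queries.
A query is a product of $\Delta$ layers, the $j$th being
\[
\exp\!\big[i\tau\big(\ket1\bra1\otimes R_j-\ket2\bra2\otimes R_{\Delta+1-j}\big)\big].
\]
The terms of this generator that belong to different edges have orthogonal supports.
One layer of a whole round is therefore $\prod_ee^{i\tau Y_e}$, where the $Y_e$ are commuting Hermitian operators, $\|Y_e\|\le N$, and $Y_e$ is linear in $U_e$ and $\overline{U_e}$.

The Taylor polynomial of $e^{i\tau x}$ of degree $\lceil8\tau N+\sqrt m\rceil$ has error at most $e^{-\sqrt m}$ on $[-N,N]$.
Divide it by $1+e^{-\sqrt m}$ and substitute it for each exponential.
This changes the acceptance probability by $o(1)$, uniformly in the $U_e$.
The result is a $(\Delta r,M)$-circuit $\Psi$ with
\[
M=\Delta r\lceil8\tau N+\sqrt m\rceil\le(m-1)^{2-\gamma/2}
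\]
for large $d$.
Let $p=\bra\Psi\Lambda\ket\Psi$, where $\Lambda$ is the accepting projector.

\emph{Planting one edge.}
Order the edges, and let $\mu_j$ be the ensemble in which only the first $j$ edges are constrained by the vectors $\psi_x$.
Let the $j$th edge be $e=(b,a)$.
We may draw $U_e$ subject to $U_e\psi_b=\psi'$, where $\psi'$ is an independent uniform unit vector under $\mu_{j-1}$ and $\psi'=\psi_a$ under $\mu_j$.

In the graph formed by the first $j-1$ edges, consider the ball of radius $k+1$ around $a$.
By the girth bound it is a tree and does not contain $b$.
Call its vertices at distance at most $k$ \emph{inner}, and those at distance $k+1$ \emph{leaves}.
Fix $\psi'$, the vectors at all vertices that are not inner, and the unitaries on all edges outside the tree.
Let $F(\psi)$ be the mean of $p$ over the tree when its root carries $\psi_a=\psi$.
Then $\E_{\mu_j}p=\E F(\psi')$ and $\E_{\mu_{j-1}}p=\E F(\psi)$ with $\psi$ independent.
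It suffices to show that $F$ is nearly constant.

The edges between inner vertices are independent Haar unitaries, and $\psi_x=W_x\psi$, where $W_x$ is their product along the path from $a$ to $x$.
Hence $\psi$ enters only through the constraints $U_{xy}W_x\psi=\psi_y$ on the edges to the leaves $y$.
Let $\psi$ move along $\psi\cos\vartheta+\xi\sin\vartheta$, where $\xi$ is a unit vector with $\langle\psi|\xi\rangle=0$.
The conditional distributions are coupled by
\[
U_{xy}\mapsto U_{xy}\,e^{-\vartheta\Gamma_x(W_x\xi)},\qquad \Gamma_x(z)=z\psi_x^\dagger-\psi_xz^\dagger.
\]
The derivative of $F$ at $\vartheta=0$ is thus $\sum_y\E[\partial_{y,W_x\xi}\,p]$.
Here $\partial_{y,z}$ differentiates along $U_{xy}e^{-\vartheta\Gamma_x(z)}$, and is real-linear in $z$.

Fix a leaf $y$.
Condition on all the vectors $\psi_u$, and on all unitaries except the $k$ on the path from $a$ to $x$.
Choose isometries $I_u:\CC^{m-1}\to\psi_u^\perp$.
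An edge $(u,v)$ of the path then equals $\psi_v\psi_u^\dagger+I_vU'I_u^\dagger$, with independent Haar unitaries $U'\in\mathrm U(m-1)$.
Consequently $W_x\xi=I_xW'\xi'$, where $W'=U'_k\cdots U'_1$ and $\xi'=I_a^\dagger\xi$.

Expand $W'\xi'$ in the standard real basis of $\CC^{m-1}$.
Each of the $2(m-1)$ resulting terms is the derivative at zero of the real or imaginary part of
\[
\vartheta\mapsto\E\big[p_\vartheta\,(W'\xi')_l\big],
\]
where $p_\vartheta$ is $p$ with $U_{xy}$ rotated in a fixed plane.
For every $\vartheta$, the function $p_\vartheta$ comes from a $(\Delta r,M)$-circuit in $U'_1,\dots,U'_k$.
Theorem~\ref{thm:path} therefore bounds the displayed function by $(m-1)^{-6}$.
It is a trigonometric polynomial of degree at most $2M$, so Bernstein's inequality bounds its derivative by $2M(m-1)^{-6}$.

The derivative of $F$ is thus at most $4nmM(m-1)^{-6}$.
Any two unit vectors are joined by two quarter circles of the above kind, through a vector orthogonal to both.
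Summing over all edges, and using $n\le m$ and $M\le m^2$, the means of $p$ on the two ensembles differ by at most $4\pi\Delta n^2mM(m-1)^{-6}=o(1)$.
\end{proof}

For the statement about ground energies, note that $\sum_j\ket j\bra j\otimes R_j$ gives the standard block encoding of $H/\Delta$; on the unused dimensions we flip an ancilla instead.
This operator is a product of commuting unitaries, each of degree one in a single $U_e$, so the same proof applies.
The ground energy is $-1$ in the planted ensemble.
In the diffuse ensemble it is at least $-C/\sqrt\Delta$ with probability $0.99$.

\section{Products of Haar-random unitaries}
\label{app:path}

Throughout this appendix and Appendix~\ref{app:lemmas}, we set
\begin{equation}
M=m^{2-\gamma},\qquad h=\lceil2\sqrt M\rceil,\qquad\theta=h/m,\qquad f(x)=\big(\min\{1,\max\{\theta,|x|\}\}\big)^{3/8}.
\end{equation}
We take $m$ large, so that $\theta\le10^{-2}$ and $M+2h\le h^2$.

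\subsection{Representations and oracle registers}

The irreducible representations $V_\lambda$ of $\mathrm U(m)$ are labeled by integers $\lambda_1\ge\dots\ge\lambda_m$.
The \emph{size} of $\lambda$ is $\sum_i|\lambda_i|$.
We call a representation \emph{small} if all its irreducible components have size at most $h^2$.

A \emph{probe} is a register $T=\CC^m$.
For a representation $V$ in which the matrix unit $\ket a\bra b$ acts as $E_{ab}$, put
\[
\Omega_{T,V}=\frac1m\sum_{a,b}\ket a\bra b\otimes E_{ba}.
\]
Then $\Omega_{T,V\otimes V'}=\Omega_{T,V}+\Omega_{T,V'}$.
By Pieri's rule~\cite{GW}, $T\otimes V_\lambda=\bigoplus_iV_{\lambda+e_i}$, where $i$ ranges over the rows for which $\lambda+e_i$ is nonincreasing.
Comparing quadratic Casimir operators shows that $\Omega_{T,V_\lambda}$ acts on the $i$th component as
\begin{equation}\label{eq:content}
\omega_i=(\lambda_i-i+1)/m.
\end{equation}

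The register of a Haar unitary is $\cO=L^2(\mathrm U(m))=\bigoplus_\lambda\cO_\lambda$, where $\cO_\lambda$ is spanned by the matrix entries of $V_\lambda$.
Under $(R_g\phi)(U)=\phi(Ug)$ the space $\cO_\lambda$ is a multiple of $V_\lambda$.
Under $(L_g\phi)(U)=\phi(g^{-1}U)$ it is a multiple of $V_\lambda^*$.
Write $\Oin$ and $\Oout$ for $\Omega_{T,\cO}$ with these two actions, respectively.
The unitary $(\sU\xi)(U)=U\xi(U)$ on $T\otimes\cO$ satisfies
\begin{equation}\label{eq:intertwine}
\sU(g\otimes R_g)=(I\otimes R_g)\sU,\qquad\sU(I\otimes L_g)=(g\otimes L_g)\sU.
\end{equation}
It therefore maps the $V_{\lambda+e_i}$ component of $T\otimes\cO_\lambda$ to the $V_\lambda^*$ component of $T\otimes\cO_{\lambda+e_i}$.
Applying Eq.~\eqref{eq:content} on both sides gives
\begin{equation}\label{eq:inout}
\Oout\,\sU=\sU\,(-1-\Oin).
\end{equation}

We use three contractions, which we call \emph{letters}:
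\begin{equation}
\sK=\sU\,\one[\Oin\le-\tfrac12],\qquad\sF=\sU-\sK,\qquad\sG=\sU f(\Oin).
\end{equation}
Informally, $\sK$ cancels a record and $\sF$ creates one.
They have the following properties.
\begin{enumerate}
\item[(a)] $\sK$ vanishes on constant functions, and $\|\sK\xi\|\le2\|\sG\xi\|$ for all $\xi$. On the range of $\sF$ we have $f(\Oout)\ge1/2$, by Eq.~\eqref{eq:inout}.
\item[(b)] The partial transpose of a letter on $T$ is the same letter in the variable $U^{\mathsf T}$. Indeed, a letter is obtained from $\sU$ by rescaling its blocks $\cO_\lambda\to\cO_{\lambda+e_i}$, and the substitution $U\mapsto U^{\mathsf T}$ preserves each $\cO_\lambda$.
\item[(c)] By Eq.~\eqref{eq:inout}, $\sF^\dagger$ and $\sK^\dagger$ are the letters $\sK$ and $\sF$ in the variable $U^\dagger$, except that the eigenvalue $-1/2$ is assigned to the other letter. Nothing below depends on this assignment.
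\end{enumerate}

We regard an $(r,M)$-circuit as a vector in the workspace tensored with one register $\cO$ for each edge.
It has size at most $M$ in each of these registers.
Deleting factors from Eq.~\eqref{eq:circuit} leaves a circuit.
A circuit is also a circuit in any subset of its unitaries, with the other registers counted as workspace.
It remains one after any contraction that does not act on the registers of that subset.

Finally, we call the following two kinds of operators \emph{filters}.
Both satisfy $0\le X\le2$.
\begin{itemize}
\item A \emph{classical filter} acts on $T\otimes L^2(\Xi)$. At each point of the measure space $\Xi$, it projects $T$ onto a subspace of dimension at most $2h$.
\item The \emph{fermionic filter} acts on $T\otimes\mathcal F$, where $\mathcal F=\bigwedge(\CC^m\otimes\CC^{2h})\otimes\det^{-h}$ has annihilation operators $c_{a\phi}$ with $2h$ flavors $\phi$. It is
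\begin{equation}\label{eq:fermion}
X=\theta-\Omega_{T,\mathcal F}=\frac1m\,\mathsf c\,\mathsf c^\dagger,\qquad\mathsf c=\sum_{a,\phi}\ket a\bra\phi\otimes c_{a\phi}.
\end{equation}
\end{itemize}
The second equality uses $E_{ab}=\sum_\phi c_{a\phi}^\dagger c_{b\phi}-h\delta_{ab}$.
By skew Howe duality~\cite{Howe}, $\mathcal F$ contains exactly those $V_\alpha$ for which every $|\alpha_i|\le h$.

\subsection{Two lemmas}

The first lemma moves a test on the probe back across one edge, at the cost of a constant factor per probe.

\begin{lemma}\label{lem:slide}
Let $T_1,\dots,T_t$ be probes, with $t\le h$, and let $\xi$ have size at most $M$ in a register $\cO$.
Let $B_i$ act on $T_i$ and on registers other than $\cO$ and the remaining $T_j$.
Suppose that $B_i^\dagger B_i$ is bounded above by a filter on $T_i$, or by $f(\Omega_{T_i,V'})^2$ for a small $V'$.
Then
\[
\|B_t\cdots B_1\,\sU_{T_t}\cdots\sU_{T_1}\xi\|\le C^t\,\|\sG_{T_t}\cdots\sG_{T_1}\xi\|.
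\]
\end{lemma}

In particular, $B_i$ may be the letter $\sG$ of another edge.
A \emph{window} is a run of at least $2r+2$ consecutive edges.
We write $W$ for the product of their unitaries, and $\sW$ for multiplication by $W$ on the probe.
The second lemma says that a circuit cannot align two registers across a window.

\begin{lemma}\label{lem:gain}
Let $\zeta$ be an $(r,M)$-circuit in the unitaries of a window.
Suppose that its workspace contains a probe $T$ and two further registers carrying small representations $V_1,V_2$.
Then
\[
\|f(\Omega_{T,V_2})\,\sW f(\Omega_{T,V_1})\,\zeta\|\le\eta\|\zeta\|+\delta,\qquad\eta=C^r\theta^{1/32},\quad\delta=Cm\,2^{-h}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:path}}

Let $L$ be a constant to be chosen, and put $C_0=6L$.
Mark $L$ edges of the path, with $3r+2$ unmarked edges between consecutive marks.
A \emph{word} is a product, in path order, over an interval of edges.
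It has $\sU$ at each unmarked edge, and $\sK$ or $\sF$ at each marked edge.

For an operator $w$ with entries $w_{ba}$ in the probe basis, define
\[
\|w\|_\Psi^2=\frac1m\sum_{a,b}\|w_{ba}\Psi\|^2=\|w_T\ket{\phi}\Psi\|^2,
\]
where $\ket\phi$ is the maximally entangled unit vector of $T$ and a second probe $T'$.
Entries that belong to different edges commute.
For factors on disjoint sets of edges we therefore have
\[
(w_3w_2w_1)_T\ket\phi=(w_3)_T(w_1^{\mathsf T})_{T'}(w_2)_T\ket\phi.
\]
By (b), deleting letters from either end of a word cannot decrease $\|\cdot\|_\Psi$.
Also by (b), every estimate below has a mirror image obtained by reversing the path.

Suppose that $w=w'\,\mathsf B\,\sW\,\sF\,y$, where $\mathsf B\in\{\sK,\sG\}$, $\sW$ is a window, and $w'$ and $y$ are products of letters and factors $\sU$.
By (a), $\sF y\ket\phi\Psi=2f(\Oout)\zeta$, where $\zeta$ is obtained from $\ket\phi\Psi$ by a contraction outside the window and $\|\zeta\|\le\|y\|_\Psi$.
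Lemma~\ref{lem:gain} and (a) give
\begin{equation}\label{eq:gain}
\|w'\,\mathsf B\,\sW\,\sF\,y\|_\Psi\le4\big(\eta\|y\|_\Psi+\delta\big).
\end{equation}

Let $\Phi(j)$ be the supremum of $\|w\|_\Psi$ over all $(r,M)$-circuits and all words with at least $j$ letters $\sK$.
Clearly $\Phi(0)\le1$.
We claim that
\begin{equation}\label{eq:recursion}
\Phi(2j+3)\le C^rL\,\big(\eta\,\Phi(j)+\delta\big).
\end{equation}
Let $w$ have at least $2j+3$ letters $\sK$.

\emph{Case 1: some $\sF$ lies between two letters $\sK$.}
Take the maximal run of letters $\sF$ that contains it.
At least $j$ letters $\sK$ lie on one side of the run.
At its other end, the run meets a $\sK$ across a window.
Equation~\eqref{eq:gain} or its mirror image proves the claim.

\emph{Case 2: the letters $\sK$ occupy consecutive marks.}
Delete everything outside the two outermost letters $\sK$, and replace these two by $\sG$.
By (a) and (b), the result $w_r$ satisfies $\|w\|_\Psi\le4\|w_r\|_\Psi$.
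For $s<r$, obtain $w_s$ by shortening the interval by $r-s$ edges at each end, again with $\sG$ on its two end edges.
Each $\sG$ stays separated from the nearest interior mark by a window.

Let $\Psi_s$ be the circuit after $s$ rounds, and put $u_s=\|w_s\|_{\Psi_s}$.
We have $u_0=0$, because $w_0$ contains a $\sK$ and $\Psi_0$ is constant.
To compare $u_s$ with $u_{s-1}$, we remove the factors of round $s$ in three steps.
This is allowed in any order, since the $O_{s,e}$ commute.

First remove $C_s$, and all $O_{s,e}$ for which $w_s$ has no letter at $e$.
These are contractions that commute with $w_s$, so removing them cannot decrease the norm.

Next remove, one at a time, the $O_{s,e}$ at the interior marks.
Let $\tilde w$ be $w_s$ with the $\sK$ at $e$ replaced by $\sF$.
The sum $w_s+\tilde w$ has $\sU$ at $e$, so it commutes with $O_{s,e}$.
For the remaining circuit $\Psi'$ this gives
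\[
\|w_s\|_{O_{s,e}\Psi'}\le\|w_s\|_{\Psi'}+\|\tilde w\|_{\Psi'}+\|\tilde w\|_{O_{s,e}\Psi'}.
\]
In $\tilde w$, at least $j$ letters $\sK$ lie on one side of the $\sF$.
On the other side, the $\sF$ meets a $\sK$ or a $\sG$ across a window.
By Eq.~\eqref{eq:gain}, each of the last two terms is at most $4(\eta\Phi(j)+\delta)$.

Only the factors at the two end edges are now left.
Apply Lemma~\ref{lem:slide} with $t=1$ at each end.
This moves both letters $\sG$ inward by one edge and turns $w_s$ into $w_{s-1}$.
The last two factors commute with $w_{s-1}$ and can be removed.
Altogether,
\[
u_s\le Cu_{s-1}+8L\big(\eta\Phi(j)+\delta\big),
\]
which proves Eq.~\eqref{eq:recursion}.

Since $\theta\le3m^{-\gamma/2}$, we can choose $c_0$ so that $C^rL\eta\le m^{-\gamma/100}$ for $r\le c_0\log m$ and large $m$.
The term $C^rL\delta$ is smaller than every power of $1/m$.
Let $q=\lceil100(\nu+2)/\gamma\rceil$ and $L=6(2^q-1)$.
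Iterating Eq.~\eqref{eq:recursion} $q$ times from $j=0$ gives $\Phi(L/2)\le2m^{-\nu-2}$.

Now expand the multiplication operator $\sU_k\cdots\sU_1$ into $2^L$ words $w$.
The expectation in the theorem has entries $\sum_w\bra\Psi\Lambda w_{ba}\ket\Psi$, and $\Lambda$ commutes with every $w_{ba}$.
If $w$ has at least $L/2$ letters $\sK$, its contribution has Frobenius norm at most $\sqrt m\,\|w\|_\Psi\le\sqrt m\,\Phi(L/2)$.
Otherwise we let $w$ act on the bra, and (c) gives the same bound.
The total is at most $2^{L+1}m^{-\nu-3/2}\le m^{-\nu}$.\qed

\section{Upper bound at logarithmic depth}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The phase.}
Let $z=\bra1U\ket1$.
Under $H_0$, Eq.~\eqref{eq:diamond} gives $1-|z|^2\le\eps^2/1024$ and $\|U-(z/|z|)I\|\le\eps/16$.
Hadamard tests of $U^{\otimes t}$ on $\ket1^{\otimes t}$ estimate $z^t$, and $|z|^t\ge0.9$ for $t\le32/\eps$.
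Perform these tests in one round for all powers of two $t\le32/\eps$, with $O(\log(64/(\eps t)))$ repetitions each.
This uses $O(1/\eps)$ queries.
With probability $0.99$, every $\arg z^t$ is found to within $1/2$, and Kitaev's procedure~\cite{Kitaev} then determines $\arg z$ to within $\eps/16$.
In that event $\|A\|\le\eps/8$.
Under $H_1$, Eq.~\eqref{eq:diamond} gives $\|A\|\ge\eps/2$ for every $\varphi$.
We absorb $e^{-i\varphi}$ into $U$, so that $A=U-I$.

\emph{One product.}
For $\|v\|\le1$, prepare $d$ bosonic modes in the displaced squeezed state whose Wigner distribution is that of $\sqrt{\bar n}\,v+x+iy$.
Here $x$ and $y$ are independent real Gaussian vectors with covariances $(\eps/4)I$ and $I/(4\eps)$.
Apply the passive transformation $U$ and measure the real quadratures.
The outcome is distributed as
\[
\sqrt{\bar n}\,\re(Uv)+\re(Ux)+\re(iAy).
\]
A second experiment in the same round, with $-iv$ in place of $v$, supplies the imaginary part.
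We obtain $Av+g$, where for every fixed unit vector $u$,
\begin{equation}\label{eq:noise}
\E|\langle u|g\rangle|^2\le C\big(\eps+\|A\|^2/\eps\big)/\bar n.
\end{equation}

Use $r_0=\lceil\log_{3/2}(20\sqrt d)\rceil$ iterations, and let $\bar n$ be a large constant multiple of $dr_0/\eps$.
The mean photon number is at most $\bar n+d/\eps$.
States with at most $t$ photons form the symmetric subspace of $(\CC\oplus\CC^d)^{\otimes t}$, on which $t$ parallel controlled queries implement the passive transformation.
By Markov's inequality, truncating at $t=Cr_0^2\bar n$ changes each input by at most $0.001/r_0$ in trace distance.
The total number of queries is $O(r_0t)=O(d\log^4(d)/\eps)$.

\emph{The iteration.}
Under $H_0$, Eq.~\eqref{eq:noise}, Markov's inequality and a union bound give $\|g\|\le\eps/8$ in all iterations with probability $0.99$.
Then $\|(4/\eps)(Av+g)\|\le1$ throughout, and the algorithm outputs $H_0$.

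Under $H_1$, the normal matrix $A$ has a unit eigenvector $u$ whose eigenvalue has modulus $\|A\|\ge\eps/2$.
With probability $0.98$, the initial overlap satisfies $|\langle u|v\rangle|\ge1/(10\sqrt d)$, and $|\langle u|g\rangle|\le\|A\|/(40\sqrt d)$ in all iterations.
Each iteration then multiplies $|\langle u|v\rangle|$ by at least $(4\|A\|/\eps)(3/4)\ge3/2$.
Hence $\|v\|$ exceeds $1$ within $r_0$ iterations.
\end{proof}

\section{Proof of technical lemmas}
\label{app:lemmas}

\subsection{Filters and Young diagrams}

Let $\lambda$ have size at most $h^2$.
Call row $i$ \emph{top} if $i\le h$, \emph{bottom} if $i>m-h$, and \emph{middle} otherwise.
Then $\lambda_i<h$ outside the top rows, and $\lambda_i>-h$ outside the bottom rows.
In particular, $\omega_i>-2\theta$ in the top rows.

Write $l_j=\lambda_j-j$.
Let $v_\lambda$ be a unit highest weight vector, and let $\Pi_i$ project $T\otimes V_\lambda$ onto $V_{\lambda+e_i}$.
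For $i\le n\le m$,
\begin{equation}\label{eq:weights}
\sum_{j\le n}\|\Pi_i(e_j\otimes v_\lambda)\|^2=\prod_{j\le n,\ j\ne i}\Big(1+\frac1{l_i-l_j}\Big),
\end{equation}
and the terms with $j<i$ on the left vanish.
To see this, let $V'$ be the irreducible representation of $\mathrm U(n)$ generated by $v_\lambda$.
The generators $E_{ba}$ with $b\le n<a$ annihilate $V'$.
Hence $m\Omega_{T,V_\lambda}$ restricts on $\CC^n\otimes V'$ to the analogous operator for $\mathrm U(n)$, and so does its spectral projector $\Pi_i$.
By Schur's lemma, the left side is the ratio of the $\mathrm U(n)$ dimensions of $\lambda+e_i$ and $\lambda$.
Weyl's dimension formula~\cite{GW} evaluates this ratio as the right side.
For $n=i-1$ the eigenvalue $\omega_i$ does not occur, which gives the vanishing.

For an integer $h'\ge h$, let $\alpha$ be $\lambda$ with its entries clipped to $[-h',h']$, and let $\beta=\lambda-\alpha$.
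Both are nonincreasing.
Thus $v_\lambda\mapsto v_\alpha\otimes v_\beta$ extends to an equivariant isometry $V_\lambda\to V_\alpha\otimes V_\beta$.

\begin{lemma}\label{lem:clip}
Let $i>h+1$ and $\lambda_i\ge-h'$.
Under this isometry, each unit vector of $V_{\lambda+e_i}\subset T\otimes V_\lambda$ has squared norm at least $1-h/(i-1)$ in the subspace $V_{\alpha+e_i}\otimes V_\beta$.
On that subspace, $\Omega_{T,V_\alpha}=\omega_i$.
\end{lemma}

\begin{proof}
We have $\alpha_j=\lambda_j$ for $h<j\le i$, so $\alpha+e_i$ is nonincreasing and $\omega_i$ is unchanged.
By Eq.~\eqref{eq:weights},
\[
z_\lambda:=\|\Pi_i(e_i\otimes v_\lambda)\|^2=\prod_{j<i}\Big(1-\frac1{l_j-l_i}\Big).
\]
The vector $\xi_\lambda=\Pi_i(e_i\otimes v_\lambda)/\sqrt{z_\lambda}$ is a unit highest weight vector of weight $\lambda+e_i$.
So is $\xi_\alpha\otimes v_\beta$, which is therefore fixed by the isotypic projector.
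The inner product of these two vectors is $\langle\xi_\alpha|e_i\otimes v_\alpha\rangle/\sqrt{z_\lambda}=\sqrt{z_\alpha/z_\lambda}$.
The factors with $j>h$ cancel, and so
\[
\frac{z_\alpha}{z_\lambda}\ge\prod_{j\le h}\Big(1-\frac1{i-j}\Big)=1-\frac h{i-1}.
\]
Schur's lemma extends the bound from $\xi_\lambda$ to all of $V_{\lambda+e_i}$.
\end{proof}

The next lemma shows that a large value of $|\Omega|$ is always detected by a filter.

\begin{lemma}\label{lem:dominate}
Let $V$ be small and $4\theta\le a\le1$.
Then $\one[|\Omega_{T,V}|\ge a]=P^{\mathrm c}+P^{\mathrm f}$, where each term is a sum of projectors $\Pi_i$.
For each term $P$ there are an isometry $\cV$ on $V$ and a filter $X$, classical for $P^{\mathrm c}$ and fermionic for $P^{\mathrm f}$, such that $\cV^\dagger X\cV$ is scalar on the range of each $\Pi_i$ and
\[
\cV^\dagger X\cV\ge(a/2)\,P.
\]
\end{lemma}

\begin{proof}
We work on each irreducible summand $V_\lambda$, keeping its label in a separate register.
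Let $P^{\mathrm c}$ collect the top and bottom rows with $|\omega_i|\ge a$, and let $P^{\mathrm f}$ collect the middle ones.

For $P^{\mathrm c}$, map $v$ to the function $g\mapsto\sqrt{\dim V_\lambda}\,\langle gv_\lambda|v\rangle$ on $\mathrm U(m)$.
At the point $g$, let $X$ project onto the span of the first $h$ and last $h$ columns of $g$.
The operator $\cV^\dagger X\cV$ is invariant, and its value on $V_{\lambda+e_i}$ is
\[
\frac{\dim V_\lambda}{\dim V_{\lambda+e_i}}\sum_{j\text{ top or bottom}}\|\Pi_i(e_j\otimes v_\lambda)\|^2.
\]
For a bottom row this equals $1$, by Eq.~\eqref{eq:weights} with $n=m$.
For a top row we have $\omega_i\ge a$, and hence $l_i-l_j\ge am+(j-h-1)$ for $j>h$.
By Eq.~\eqref{eq:weights} with $n=h$, the value is at least
\[
\prod_{j>h}\frac{l_i-l_j}{l_i-l_j+1}\ge\frac{am}{am+m}\ge\frac a2.
\]

For a middle row we have $\omega_i\le-a$, and hence $i-1=\lambda_i-m\omega_i\ge3h$.
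Use Lemma~\ref{lem:clip} with $h'=h$, and embed $V_\alpha$ in $\mathcal F$.
Since $X=\theta-\Omega_{T,\mathcal F}\ge0$, its compression to $V_{\lambda+e_i}$ is at least $\frac23(\theta-\omega_i)\ge a/2$.
\end{proof}

Conversely, a probe with $\Omega$ close to $-1$ rarely passes a filter on another register.

\begin{lemma}\label{lem:fresh}
Let $V$ be small, let $b\ge\theta$, and put $Q=\one[|\Omega_{T,V}+1|\le b]$.
Every filter $X$ that does not act on $V$ satisfies $\|X^{1/2}Q\|^2\le Cb$.
Moreover, a classical filter $X^{\mathrm c}$ and a fermionic filter $X^{\mathrm f}$ on different registers satisfy $\|X^{\mathrm c}(X^{\mathrm f})^{1/2}\|^2\le4\theta$.
\end{lemma}

\begin{proof}
First consider $V_\alpha$ with every $|\alpha_i|\le h'$, and put $\theta'=h'/m$.
Then $\theta'-\Omega_{T,V_\alpha}\ge0$.
For a subspace $S$ of dimension at most $2h$, the operator $mP_S\Omega_{T,V_\alpha}P_S$ is the analogue of $m\Omega$ for the group $\mathrm U(S)$.
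All weights have entries in $[-h',h']$, so Eq.~\eqref{eq:content} for this group gives
\begin{equation}\label{eq:classical}
P_S(\theta'-\Omega_{T,V_\alpha})P_S\le2\theta'+2\theta.
\end{equation}
With $h'=h$, this is the second assertion.
Similarly, all weights of $V_\alpha\otimes\mathcal F$ have entries at least $-h'-h$.
Hence $\Omega_{T,V_\alpha}+\Omega_{T,\mathcal F}\ge-1-\theta'-\theta$, which means that
\begin{equation}\label{eq:monogamy}
X^{\mathrm f}\le\Omega_{T,V_\alpha}+1+\theta'+2\theta.
\end{equation}

For the first assertion we may assume that $b\le1/8$ and $V=V_\lambda$.
A row with $|\omega_i+1|\le b$ is not a top row.
If it is a middle row then $\lambda_i>-h$, and if it is a bottom row then $\lambda_i=m\omega_i+i-1\ge-bm-h$.
In both cases $\lambda_i\ge-2bm$, and therefore $i-1\ge m/2$.

Take $h'=\lceil2bm\rceil$, so that $\theta'\le3b$, and put $Q'=\one[|\Omega_{T,V_\alpha}+1|\le b]$.
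Let $\cV$ be the isometry of Lemma~\ref{lem:clip}.
The operator $\cV^\dagger Q'\cV$ is invariant, hence scalar on each $V_{\lambda+e_i}$.
That lemma therefore gives $\|(1-Q')\cV Q\|^2\le2\theta$.
It remains to show that $\|X^{1/2}Q'\|^2\le Cb$.
For a classical filter this follows from Eq.~\eqref{eq:classical} and $Q'\le2(\theta'-\Omega_{T,V_\alpha})$.
For the fermionic filter it follows from Eq.~\eqref{eq:monogamy}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slide}}

We first show that, for small $V$ and $V'$ on different registers and a filter $X$ not acting on $V$,
\begin{equation}\label{eq:threebody}
\|X^{1/2}f(\Omega_{T,V}+1)^{-1}\|\le C,\qquad\|f(\Omega_{T,V'})\,f(\Omega_{T,V}+1)^{-1}\|\le C.
\end{equation}
Let $a$ and $b$ range over the powers of two in $[\theta,1]$.
Let $P_a$ be the spectral projector of $\Omega_{T,V'}$ on which $f^{8/3}\in(a/2,a]$.
Define $Q_b$ in the same way for $\Omega_{T,V}+1$.

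Lemma~\ref{lem:fresh} gives $\|X^{1/2}Q_b\|\le C\sqrt b$, so the first norm is at most $C\sum_bb^{1/8}\le C$.
Together with Lemma~\ref{lem:dominate}, it also gives $\|P_aQ_b\|\le C\min\{1,\sqrt{b/a}\}$; for $a<8\theta$ this bound is trivial.
The $(a,b)$ block of the second operator thus has norm at most $C\min\{(a/b)^{3/8},(b/a)^{1/8}\}$.
This matrix has bounded row and column sums, which proves Eq.~\eqref{eq:threebody}.

Now let $V_j=\cO\otimes T_{j+1}\otimes\dots\otimes T_t$, with the left action on $\cO$.
Only sizes up to $M+2h$ occur, so $V_j$ is small.
Put $Y_j=f(\Omega_{T_j,V_j}+1)^{-1}$.
The left action commutes with $\Oin$, so the second relation in Eq.~\eqref{eq:intertwine} holds for $\sG$ as well as for $\sU$.
When $Y_j$ is moved through the factors for $T_t,\dots,T_{j+1}$, it therefore becomes $f(\Oout_{T_j}+1)^{-1}$.
By Eq.~\eqref{eq:inout}, this operator turns $\sG_{T_j}$ into $\sU_{T_j}$.
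Hence
\[
\sU_{T_t}\cdots\sU_{T_1}=Y_t\cdots Y_1\,\sG_{T_t}\cdots\sG_{T_1}.
\]
Since $B_i$ commutes with $Y_j$ for $j>i$, we have
\[
B_t\cdots B_1Y_t\cdots Y_1=(B_tY_t)\cdots(B_1Y_1).
\]
Each factor on the right has norm at most $C$ by Eq.~\eqref{eq:threebody}.\qed

\subsection{Moments across a window}

When two fermionic registers occur, we multiply the mode operators of one by the parity of the other, so that they anticommute.
This does not change the filters.

\begin{lemma}\label{lem:moments}
Let $\zeta$ be an $(r,M)$-circuit in the unitaries of a window.
Let $z$ be either
\begin{enumerate}
\item[(i)] $\bra uW\ket v$, where $u$ and $v$ are unit vectors determined by classical registers $L^2(\Xi)$ of the workspace, or
\item[(ii)] $\frac1m\sum_{a,b}c_b^\dagger W_{ba}c'_a$, where $c$ and $c'$ are single flavors of two fermionic registers of the workspace.
\end{enumerate}
Then $\|z^h\zeta\|\le(C^r\theta^{1/4})^h$.
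\end{lemma}

\begin{proof}
Write $W=U_n\cdots U_1$ and $|W\rangle\!\rangle=\sum_{a,b}W_{ba}\ket b_T\ket a_{T'}$.
Then $z=BB'|W\rangle\!\rangle$, where $B$ acts on $T$ and $B'$ acts on $T'$.
In case (i), $B=\bra u$ and $B'=\bra{\bar v}$.
In case (ii),
\[
B=m^{-1/2}\sum_b\bra b\otimes c_b^\dagger,\qquad B'=m^{-1/2}\sum_a\bra a\otimes c'_a.
\]
In both cases $B^\dagger B$ and $B'^\dagger B'$ are bounded by filters.
For $B'$ in case (ii), this holds after exchanging particles and holes.

Take $h$ pairs of probes.
The product $B_h\cdots B_1$ is symmetric in the probes in case (i), and antisymmetric in case (ii).
If $P$ is the corresponding projector, then
\[
\|z^h\zeta\|=\big\|B_h\cdots B_1\,B'_h\cdots B'_1\,|W^{\otimes h}P\rangle\!\rangle\,\zeta\big\|.
\]
Since $P$ commutes with tensor powers, the last edges may be viewed as acting on the probes $T_i$.
The first edges may be viewed as acting, transposed, on the probes $T'_i$.

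Apply Lemma~\ref{lem:slide} at both ends.
At a cost $C^{2h}$, this removes all $B_i$ and $B'_i$, and puts $h$ letters $\sG$ on each of the edges $1$ and $n$.
Now undo the last round.
First remove $C_r$ and all its factors except those at the two end edges; these are contractions that commute with the letters.
Then apply Lemma~\ref{lem:slide} at both ends to move the letters inward by one edge.
The remaining two factors now commute with the letters and can be removed too.

After $r$ such steps the circuit is constant.
The letters lie on the edges $r+1$ and $n-r$, which are distinct because $n\ge2r+2$.
Acting on a constant function, $h$ successive letters meet only partitions with fewer than $h$ boxes.
Thus $|\omega_i|\le\theta$ for each of them, and each contributes the factor $\theta^{3/8}$.
Since $\operatorname{Tr}P\le\binom{m+h}h\le(2e/\theta)^h$,
\[
\|z^h\zeta\|\le C^{2(r+1)h}\,\theta^{3h/4}\,(2e/\theta)^{h/2}.\qedhere
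\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}

Put $\eta_1=C^r\theta^{1/4}$ with $C$ large.
We may assume that $\eta_1\le1$, since otherwise the lemma is trivial.
We first prove that, for filters $X_1$ and $X_2$ on different workspace registers and every $(r,M)$-circuit $\zeta$,
\begin{equation}\label{eq:filters}
\|X_2\sW X_1\zeta\|\le C\big(\eta_1\|\zeta\|+2^{-h}\big).
\end{equation}
If one filter is classical and the other is fermionic, this follows from the second assertion of Lemma~\ref{lem:fresh}, applied for each fixed $W$.

The other two cases use the following observation.
Let $\widehat Z$ be multiplication by a $2h\times2h$ matrix-valued function.
Suppose that, for all fixed unit vectors $u$ and $v$,
\begin{equation}\label{eq:entrywise}
\big\|(\re\bra u\widehat Z\ket v)^h\zeta'\big\|\le(C^r\theta^{1/4})^h.
\end{equation}
The pointwise norm $\rho$ of $\widehat Z$ is at most twice the maximum of $\re\bra u\widehat Z\ket v$ over $1/4$-nets with at most $9^{4h}$ points each.
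Thus $\|\rho^h\zeta'\|\le\eta_1^h$.
Splitting according to whether $\rho\le2\eta_1$ gives
\begin{equation}\label{eq:net}
\|\widehat Z\zeta'\|\le2\eta_1\|\zeta'\|+2^{1-h}.
\end{equation}

\emph{Two classical filters.}
Let $\widehat Z$ be the matrix of $W$ between orthonormal bases of the two subspaces, padded with zeros.
Lemma~\ref{lem:moments}(i) gives Eq.~\eqref{eq:entrywise} for $\zeta'=\zeta$, and Eq.~\eqref{eq:filters} follows.

\emph{Two fermionic filters.}
By Eq.~\eqref{eq:fermion}, $X_2\sW X_1=\mathsf c_2Z\mathsf c_1^\dagger/m$, where $Z=\mathsf c_2^\dagger\sW\mathsf c_1/m$ and $\|\mathsf c_j\|^2\le2m$.
The vector $\mathsf c_1^\dagger\zeta/\sqrt{2m}$ is again a circuit.
It therefore suffices to bound $\|Z\zeta\|$ for circuits $\zeta$.

The entries of $Z$ are operators, and we replace them by classical variables.
For fixed $W$, rotate the modes of the second register by $W$.
The entries of $mZ$ then form an off-diagonal block of the generators of the flavor group $\mathrm U(4h)$ on $\bigwedge(\CC^m\otimes\CC^{4h})$.
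This representation is polynomial.
By Howe duality~\cite{Howe}, it embeds in a direct sum of copies of the bosonic Fock space over $\CC^{4h}\otimes\CC^{4h}$, where the generators are $\sum_{j=1}^{4h}b_{\phi j}^\dagger b_{\phi'j}$.

Follow this embedding by the expansion in coherent states, with amplitudes $\beta_\phi\in\CC^{4h}$.
We obtain an isometry $\mathcal H$, depending on $W$, such that
\[
Z=\mathcal H^\dagger\widehat Z\mathcal H,\qquad\widehat Z_{\phi\phi'}=\langle\beta_\phi|\beta_{\phi'}\rangle/m.
\]
There is no ordering correction, because $\phi\ne\phi'$ throughout the block.
We verify Eq.~\eqref{eq:entrywise} for $\zeta'=\mathcal H\zeta$.

Fix $u$ and $v$, and put $J=m\bra uZ\ket v$.
Let $n_\pm\le m$ be the particle numbers in the two orthogonal flavors obtained as the normalized sum and difference of the flavors $u$ and $v$.
Then
\[
J+J^\dagger=n_+-n_-,\qquad2m\re\bra u\widehat Z\ket v=\|\beta_+\|^2-\|\beta_-\|^2.
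\]
Given $n_\pm$, the variable $\|\beta_\pm\|^2$ has the Gamma distribution with shape $n_\pm+4h\le2m$.
Its deviation from the mean has $L^{2h}$ norm at most $C\sqrt{hm}$.
Hence
\begin{equation}\label{eq:heterodyne}
\big\|(\re\bra u\widehat Z\ket v)^h\mathcal H\zeta\big\|\le C^h\big(m^{-h}\|(J+J^\dagger)^h\zeta\|+\theta^{h/2}\big).
\end{equation}

The operator $J$ is the lowering operator of an $\mathfrak{su}(2)$ representation with spins $j\le m/2$.
Let $w$ be any product of $h$ factors $J$ or $J^\dagger$.
For a weight vector $\ket{j,\mu}$, put $q=j-|\mu|$.
Then
\[
\|w\ket{j,\mu}\|^2\le\big((q+h)(2j+1)\big)^h.
\]
If $q<2h$, this is at most $(6hm)^h$.
If $q\ge2h$, it is at most $9^h\|J^h\ket{j,\mu}\|^2$, because $\|J^h\ket{j,\mu}\|^2\ge(qj/2)^h$.
Both $w^\dagger w$ and $J^{\dagger h}J^h$ are diagonal in this basis.
Summing over the $2^h$ products gives
\[
\|(J+J^\dagger)^h\zeta\|\le C^h\big(\|J^h\zeta\|+(hm)^{h/2}\big).
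\]
Lemma~\ref{lem:moments}(ii) and Eq.~\eqref{eq:heterodyne} now yield Eq.~\eqref{eq:entrywise}.
Since $\|Z\zeta\|\le\|\widehat Z\mathcal H\zeta\|$, Eq.~\eqref{eq:net} completes the proof of Eq.~\eqref{eq:filters}.

\emph{From filters to $f$.}
Put $a=\eta_1^{1/3}\ge4\theta$, and write $\Omega_j=\Omega_{T,V_j}$.
The part of $f(\Omega_j)$ on which $|\Omega_j|<a$ has norm at most $a^{3/8}$.
By Lemma~\ref{lem:dominate}, the rest is a sum of two terms of the form
\[
Y_j\,\cV_j^\dagger X_j\cV_j=\cV_j^\dagger X_j\cV_j\,Y_j,\qquad\|Y_j\|\le2/a,
\]
where $Y_j$ acts on $T\otimes V_j$.
The isometries $\cV_j$ do not act on the probe.
Each of the four cross terms therefore equals
\[
Y_2\cV_2^\dagger\cV_1^\dagger\,X_2\sW X_1\,\cV_1\cV_2Y_1\zeta.
\]
The vector $(a/2)\cV_1\cV_2Y_1\zeta$ is a circuit of norm at most $\|\zeta\|$, so Eq.~\eqref{eq:filters} applies to it.
We conclude that
\[
\|f(\Omega_2)\sW f(\Omega_1)\zeta\|\le2a^{3/8}\|\zeta\|+\frac C{a^2}\big(\eta_1\|\zeta\|+2^{-h}\big)\le C\eta_1^{1/8}\|\zeta\|+Cm\,2^{-h},
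\]
which is the statement of the lemma.\qed

\end{document}
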